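# Latent Representations of Logarithmic Dimension for Control Design in Smooth Networks with Bounded Energy and Fixed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutkus, Wang, Lindemann, and Tu showed that Lyapunov and barrier functions carry over from a latent model to the original system when the two are approximately conjugate. We ask when a small latent model of this kind exists, and whether designing on it loses anything. We consider discrete-time systems on a Euclidean ball whose nonlinear part is governed by a dictionary of $N$ directions. The main example is a network of smooth units with bounded operator norms and $\ell_1$-bounded inputs, where $N$ is the size of the network. If some subset of the ball can be kept invariant against disturbances of size $\delta$, we construct a latent model of dimension $O(\log N)$ that is approximately conjugate for every state in the ball and every input. The hidden constant is polynomial in the norm bounds, $1/\delta$, and the inverse conjugacy error. This one model has a barrier certificate for every safety task along the dictionary that is achievable with margin $\delta$. It also turns every sufficiently robust control Lyapunov function into a certificate of practical stability for the full state. For a known dictionary, finitely many inputs, and fixed norm bounds and margin, infinite-horizon safety synthesis then takes polynomially many steps. The logarithmic dimension is optimal for encoders whose range is bounded relative to the conjugacy error, while linear encoders need dimension proportional to that of the state.

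## I. Introduction

Computing a safe controller by gridding takes time exponential in the state dimension $n_x$. Lutkus, Wang, Lindemann, and Tu [1] propose to encode the state in $n_z\ll n_x$ dimensions, design a controller and a certificate there, and transfer both back. They prove that the transfer is sound when the latent dynamics are approximately conjugate to the true ones.

Soundness alone does not give a computational saving. A small model must exist, and its error must be bounded over entire fibers of the encoder. The model must also be *complete*: a task that can be solved in the original space should have a latent certificate. Finally, the stability guarantee of [1] controls the encoded state, and so leaves the remaining directions unconstrained.

In this work we settle these questions for a class of high-dimensional nonlinear systems, on a Euclidean ball and for tasks with a robustness margin. The class contains networks of smooth units, such as recurrent neural networks and coupled oscillators, with bounded operator norms and $\ell_1$-bounded inputs. The coupling may be dense and strong, and the open loop may be unstable or have many attractors. We assume no contraction, monotonicity, small-gain condition, or invariant manifold.

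Compression is possible because, at bounded energy $\|x\|^2$, only a few units can be far from their linear regime at once. Our encoder records these units, whichever they are, and records the rest of the state only through its energy. With $N$ the dictionary size of Definition 2, and with the norm bounds, margin, and accuracy held fixed, our contributions are the following:

1. If the system has a robust invariant set, it has a latent model of dimension $O(\log N)$ that is approximately conjugate for all inputs (Theorem 1).
2. We prove converses to the discrete-time transfer theorems of [1] for this model. Every robust Lipschitz control Lyapunov function yields a latent certificate that bounds the full state (Theorem 2). Every robustly achievable safety constraint along the dictionary has a latent barrier function (Theorem 3).
3. Given the dictionary and a finite input set, one computes a safe latent controller in a number of steps polynomial in $N$, $n_x$, and the number of inputs. Its invariant set contains every robustly safe set (Theorem 4).
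4. We give lower bounds on the latent dimension, on linear encoders, and on the number of evaluations of the dynamics (Theorem 5).

The constants are polynomial in the norm bounds and the inverse margin, but large. The results concern existence and complexity, and we do not claim a practical implementation.

### A. Related Work

*Latent control with guarantees.* For linear systems, [2] shows that multi-step reconstruction losses recover a latent space suitable for stabilization. The paper [3] relates barrier transfer through a given encoder to detectability, and [4] stabilizes nonlinear systems locally through their unstable modes. Sound verification on a learned latent space is studied in [5]. These works do not give a dimension bound at which latent design is complete for a nonlinear system away from an equilibrium. Accurate reconstruction of the state is topologically impossible when $n_z<n_x$ [6], and our decoder does not attempt it.

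*Complete abstractions.* We take the idea of completeness up to a disturbance margin from Liu [7]. His result covers general Lipschitz systems and temporal logic specifications, using grids of size exponential in $n_x$. Abstractions built from input sequences avoid such grids but require incremental stability [8]. Robust reachability for general smooth networks is NP-hard [9]. This is consistent with our result, whose exponent grows with the norm bounds and the inverse margin.

*Sources of the techniques.* Writing a map as a contraction plus a compact part is standard in attractor theory [10]. Lemma 2 is a quantitative, finite-dimensional relative of Hennion's quasi-compactness theorem [11]. The separation into concentrated and dispersed components follows profile decompositions [12]. Random projections are used to build encoders from covering numbers in [13], and [14] shows that smooth activations allow width-independent bounds under spectral norm constraints.

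**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball of $\mathbb R^{n_x}$, and $X_+$ for the positive part of a symmetric matrix. For a symmetric polytope $\mathcal K$, let $\|x\|_{\mathcal K}:=\max_{a\in\mathcal K}\langle a,x\rangle$. Throughout, $\ell\ge1$ and $\delta\in(0,1]$. The letter $C$ denotes a number that depends only on $\ell$ and $\delta$ and is bounded by a fixed polynomial in $\ell/\delta$. It may change from line to line.

## II. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^{n_x},\quad u_t\in\mathcal U .$$
A *latent model* consists of an encoder $E:\mathbb R^{n_x}\to\mathbb R^{n_z}$, a norm $\|\cdot\|_z$ on $\mathbb R^{n_z}$, an open set $\mathcal D_z$, and dynamics $f_z:\mathcal D_z\times\mathcal U\to\mathbb R^{n_z}$. A latent controller $\pi$ acts on the system by $u=\pi(E(x))$. With $\mathcal D_x:=E^{-1}(\mathcal D_z)$, the model is *$\gamma$-forward-conjugate* if
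$$\|E(f(x,u))-f_z(E(x),u)\|_z\le\gamma\qquad\text{for all }x\in\mathcal D_x,\ u\in\mathcal U. \tag{1}$$
This differs from [1, Def. 2] in two ways. We require it for all inputs, so that the model can be fixed before the controller is designed. We also allow any latent norm, and ours will be polyhedral. The transfer argument is unaffected, as we now recall.

**Lemma 1 (Transfer [1, Thms. 2 and 4]).** *Assume (1). Let $V:\mathbb R^{n_z}\to\mathbb R$ be $L$-Lipschitz in $\|\cdot\|_z$, let $\mu\in[0,1)$, and let $c\ge L\gamma/(1-\mu)$. Suppose that $\mathcal V_c:=\{x\mid V(E(x))\le c\}\subseteq\mathcal D_x$, and that $V(f_z(z,\pi(z)))\le\mu V(z)$ for all $z\in\mathcal D_z$ with $V(z)\le c$. Then $\mathcal V_c$ is forward invariant, and for $x_0\in\mathcal V_c$,*
$$V(E(x_t))\le\mu^tV(E(x_0))+L\gamma/(1-\mu).$$

*Proof.* If $x_t\in\mathcal V_c$, then $V(E(x_{t+1}))\le\mu V(E(x_t))+L\gamma\le c$. Now iterate. ∎

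A barrier function $h$ with rate $\alpha\in(0,1]$ is the case $V=-h$, $\mu=1-\alpha$, $c=L\gamma/\alpha$. It certifies the set $\mathcal C_x^\gamma:=\{x\mid h(E(x))\ge-L\gamma/\alpha\}$.

We next describe the tasks and the systems.

**Definition 1 (Robust Set).** A nonempty compact set $\mathcal C\subseteq\mathbb B$ is *$\delta$-robust* if every $x\in\mathcal C$ has an input $u(x)\in\mathcal U$ with $f(x,u(x))+\delta\mathbb B\subseteq\mathcal C$.

**Definition 2 (Dictionary).** Let $a_1,\dots,a_N\in\mathbb B$ with $N\ge2$, and let $\mathcal W:=\operatorname{conv}\{\pm a_i\}$. These *atoms* form an *$(\ell,\varepsilon)$-dictionary* for $f$ if $f(x,u)=Ax+F(x,u)$ with $\|A\|\le\ell$ and, for all $x,y\in2\mathbb B$ and $u\in\mathcal U$,
$$F(x,u)\in\ell\mathcal W+\varepsilon\mathbb B,\qquad \|F(x,u)-F(y,u)\|\le\ell\|x-y\|_{\mathcal W}+\varepsilon. \tag{2}$$

This is not a low-rank condition, since the atoms may span $\mathbb R^{n_x}$. For example, $F(x)=(x_1^2,\dots,x_{n_x}^2)$ satisfies (2) with the coordinate vectors, $\ell=4$, and $\varepsilon=0$. Section VI gives general examples.

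**Definition 3 (Safety Task).** A safety task is a set $\mathcal S_x=\{x\in\mathbb B\mid g(x)\ge0\}$, where $g:\mathbb R^{n_x}\to\mathbb R$ satisfies $|g(x)-g(y)|\le\|x-y\|_{\mathcal W}$. A set $\mathcal C$ is *$\delta$-safe* for the task if it is $\delta$-robust and all $x\in\mathcal C$ satisfy $g(x)\ge\delta$ and $\|x\|\le1-\delta$.

Adding atoms preserves (2). After adding the coordinate vectors, one can express limits on every coordinate and pairwise collision constraints.

Our goal is a single latent model with small $n_z$ on which Lemma 1 certifies every task that has such a robust solution.

## III. Approximately Conjugate Latent Models

### A. Robust Invariance Implies Contraction

A small encoder loses most of the state, so the lost part must decay by itself. We first show that this follows from the existence of a robust set.

**Lemma 2 (Splitting).** *Let $f$ have an $(\ell,\varepsilon)$-dictionary with $\varepsilon\le\delta/2$, and let a $\delta$-robust set exist. Then there are a matrix $G$ and a number $\lambda\in(0,1)$ such that*
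$$\operatorname{rank}(A-G)\le C\log N,\qquad \|G^j\|\le C\lambda^{2j}\ \ (j\ge0),\qquad (1-\lambda)^{-1}\le C .$$

*Proof.* Let $\mathcal C$ be $\delta$-robust. Its support function $\psi(y):=\max_{x\in\mathcal C}\langle x,y\rangle$ is convex and 1-Lipschitz. For $x\in\mathcal C$ we have $\langle f(x,u(x)),y\rangle+\delta\|y\|\le\psi(y)$. Using (2) and maximizing over $x$ gives
$$\psi(A^{\mathsf T}y)+\tfrac\delta2\|y\|\le\psi(y)+\ell\|y\|_{\mathcal W}. \tag{3}$$

We average (3) over Gaussians. Let $\varphi(\Sigma):=\mathbb E\psi(y)$ for $y\sim\mathcal N(0,\Sigma)$. Adding an independent Gaussian of covariance $\Delta$, and using Jensen's inequality and the Lipschitz bound, shows that
$$\varphi(\Sigma)\le\varphi(\Sigma+\Delta)\le\varphi(\Sigma)+\sqrt{\operatorname{tr}\Delta}.$$
Fix $0\preceq\Sigma\preceq I$ and put $\Delta:=(\Sigma-A^{\mathsf T}\Sigma A)_+$. Since $\Sigma\preceq A^{\mathsf T}\Sigma A+\Delta$, we obtain $\varphi(\Sigma)\le\varphi(A^{\mathsf T}\Sigma A)+\sqrt{\operatorname{tr}\Delta}$.

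The Gaussian maximal inequality gives $\mathbb E\|y\|_{\mathcal W}\le\sqrt{2\log 2N}$. Hölder's inequality and $\mathbb E\|y\|^4\le3(\operatorname{tr}\Sigma)^2$ give $\mathbb E\|y\|\ge\sqrt{\operatorname{tr}\Sigma/3}$. The expectation of (3) therefore yields
$$\tfrac\delta2\sqrt{\operatorname{tr}\Sigma/3}\le\sqrt{\operatorname{tr}\Delta}+\ell\sqrt{2\log2N}.$$
After squaring,
$$\operatorname{tr}\Sigma-K\operatorname{tr}(\Sigma-A^{\mathsf T}\Sigma A)_+\le r,\qquad K:=\frac{24}{\delta^2},\quad r:=\frac{48\ell^2\log2N}{\delta^2}. \tag{4}$$

Now consider $\operatorname{tr}[\Sigma(I+APA^{\mathsf T}-P)]$, which is affine in each of $\Sigma$ and $P$. Its minimum over $0\preceq P\preceq KI$ is the left side of (4). Its maximum over $0\preceq\Sigma\preceq I$ is $\operatorname{tr}(I+APA^{\mathsf T}-P)_+$. By the minimax theorem, some $P$ satisfies
$$0\preceq P\preceq KI,\qquad \operatorname{tr}(I+APA^{\mathsf T}-P)_+\le r. \tag{5}$$

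Let $Y$ be the span of the eigenvectors of $I+APA^{\mathsf T}-P$ with eigenvalue at most $1/2$. Its codimension is at most $2r$. With $P_1:=P+I/(4\ell^2)$, every $y\in Y$ satisfies
$$y^{\mathsf T}AP_1A^{\mathsf T}y\le y^{\mathsf T}Py-\tfrac14\|y\|^2\le\lambda^4\,y^{\mathsf T}P_1y,\qquad\lambda^4:=\frac{4K}{4K+1}.$$
Let $\Pi$ be the $P_1$-orthogonal projection onto $Y$, and set $G^{\mathsf T}:=A^{\mathsf T}\Pi$. Then $A-G$ has rank at most $2r$, and $G^{\mathsf T}$ contracts the $P_1$-norm by the factor $\lambda^2$. Hence $\|G^j\|\le\ell\sqrt{4K+1}\,\lambda^{2j}$. ∎

The rest of this section uses the robust set only through (5), which is a semidefinite feasibility problem.

### B. The Encoder and the Latent Dynamics

Fix an accuracy $\tau\in(0,1]$ with $\tau\ge\varepsilon$. We twice use the following fact, whose second part follows by comparing volumes.

(L) The lattice $(\xi/\sqrt k)\mathbb Z^k$ comes within $\xi/2$ of every point of $\mathbb R^k$, and has at most $(5+5R/\xi)^k$ points of norm at most $R$.

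*Enlarging the dictionary.* Write $f(x,u)=Gx+H(x,u)$. Let $Z$ be the sum of the row and column spaces of $A-G$. Take the lattice (L) in $Z$ with $\xi=1/2$, and let $\mathcal Z$ be the convex hull of its points in $\mathbb B$. There are at most $N^C$ such points. For a unit vector $y\in Z$, the lattice point nearest to $3y/4$ shows that $\|y\|_{\mathcal Z}\ge1/2$. Thus $2\mathcal Z\supseteq Z\cap\mathbb B$.

Put $\mathcal W_1:=\ell\mathcal W+4\|A-G\|\mathcal Z$. By (2), for $x,y\in2\mathbb B$,
$$H(x,u)\in\mathcal W_1+\tau\mathbb B,\qquad\|H(x,u)-H(y,u)\|\le\|x-y\|_{\mathcal W_1}+\tau. \tag{6}$$

Let $S:=G/\lambda$, so that $\|S^j\|\le C\lambda^j$. Let $J\le C\log(2/\tau)$ be the least positive integer with $\lambda^J\le\tau$. Define
$$Q_j:=(S^j)^{\mathsf T}S^j,\qquad q_j(x):=\|S^jx\|^2,\qquad\mathcal K:=\operatorname{conv}\bigcup_{0\le i,j\le J}(S^i)^{\mathsf T}Q_j\mathcal W_1 .$$
Then $\mathcal W\subseteq\mathcal W_1\subseteq\mathcal K\subseteq C\mathbb B$, and $\mathcal K$ is the convex hull of an explicit list of at most $(J+1)^2N^C$ points. Moreover,
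$$\|Gx\|_{\mathcal K}\le\lambda\|x\|_{\mathcal K}+C\tau\|x\|, \tag{7}$$
$$|\langle Gx,Q_jv\rangle|\le\|x\|_{\mathcal K}+C\tau\|x\|\qquad(j\le J,\ v\in\mathcal W_1+\tau\mathbb B). \tag{8}$$
Indeed, $\|x\|_{\mathcal K}=\max_{i,j}\|Q_jS^ix\|_{\mathcal W_1}$. Replacing $x$ by $Gx=\lambda Sx$ raises $i$ by one, and the terms with $i=J+1$ are at most $C\tau\|x\|$. This gives (7). The terms with $i=1$ give (8).

*Compressing the state.* We use the Johnson–Lindenstrauss lemma in the following form, which follows from [15] by polarization. Given $m\ge2$ vectors of norm at most $R$ and $t\in(0,1]$, a normalized random sign matrix with $O(t^{-2}\log m)$ rows preserves all their inner products to within $tR^2$, with probability at least $1/2$.

Applied to the points defining $\mathcal K$, this gives $\Phi\in\mathbb R^{d\times n_x}$ with $d\le C\tau^{-4}\log(N/\tau)$ and, by bilinearity,
$$|\langle\Phi a,\Phi b\rangle-\langle a,b\rangle|\le\tau^2\qquad\text{for all }a,b\in\mathcal K. \tag{9}$$
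After projecting onto the span of $\Phi\mathcal K$, we may assume that this span is $\mathbb R^d$. Define
$$p(x):=\arg\min\{\|p\|\mid\|x-p\|_{\mathcal K}\le\tau\}.$$
When $\mathcal K$ is the $\ell_1$-ball, $p$ is soft thresholding at level $\tau$.

**Lemma 3 (Compression).** *The map $p$ is continuous, and for all $x$,*
$$\|\Phi^{\mathsf T}\Phi p(x)-x\|_{\mathcal K}\le\tau(1+\|x\|^2),\qquad\|\Phi p(x)\|^2\le\|x\|^2+\|x\|^4 .$$

*Proof.* Write $p=p(x)$. The point $x-p$ is the Euclidean projection of $x$ onto the closed convex set $\{y\mid\|y\|_{\mathcal K}\le\tau\}$, which contains $0$. Hence $p$ is continuous in $x$, and $\|p\|,\|x-p\|\le\|x\|$. Every $y$ in this set satisfies $\langle p,y\rangle\le\langle p,x-p\rangle\le\|x\|^2$. The bipolar theorem then gives $p\in(\|x\|^2/\tau)\mathcal K$.

By (9), $\|\Phi^{\mathsf T}\Phi p-p\|_{\mathcal K}\le\tau\|x\|^2$ and $\|\Phi p\|^2\le\|p\|^2+\|x\|^4$. Both claims follow. ∎

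*The model.* A latent state is $z=(\zeta,e)$ with $\zeta\in\mathbb R^d$ and $e=(e_0,\dots,e_J)$. With $\beta:=(1-\lambda)/4$, set
$$E(x):=\big(\Phi p(x),\,q_0(x),\dots,q_J(x)\big),\qquad\|z\|_z:=\|\Phi^{\mathsf T}\zeta\|_{\mathcal K}+\beta\|e\|_\infty .$$
The decoder $D(z)$ is the minimizer of $\|y-\Phi^{\mathsf T}\zeta\|_{\mathcal K}$ over $y\in2\mathbb B$ that has least Euclidean norm. The latent domain is the open set
$$\mathcal D_z:=\{z\mid\|D(z)-\Phi^{\mathsf T}\zeta\|_{\mathcal K}<6\tau,\ e_0<4\}.$$
Since $q_0(x)=\|x\|^2$, Lemma 3 gives $\mathcal D_x=\{x\mid\|x\|<2\}$.

To define the dynamics, put $y:=D(z)$ and $y^+:=f(y,u)$. Then $f_z(z,u):=(\Phi p(y^+),e^+)$, where
$$e_j^+:=q_j(y^+)+\lambda^2\big(e_{j+1}-q_{j+1}(y)\big)\quad(j<J),\qquad e_J^+:=q_J(y^+). \tag{10}$$
Thus $f_z$ decodes, takes one true step, and encodes again. The correction in (10) propagates the energy that the decoder missed.

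### C. The Main Result

**Theorem 1 (Latent Model).** *There is $C_0\ge\max\{\ell,4/\delta\}$, depending only on $\ell,\delta$ and bounded by a polynomial in $\ell/\delta$, with the following property. Let $f$ have an $(\ell,\varepsilon)$-dictionary with $N$ atoms and at least one $\delta$-robust set. Let $\gamma\in(0,1]$ with $\gamma\ge C_0\varepsilon$. Then, for a suitable $\tau\in[\gamma/C_0,\gamma]$, the model above has a continuous encoder and dimension*
$$n_z\le C_0\,\gamma^{-4}\log(N/\gamma).$$
*Put $\rho:=1-1/C_0$. For all $z\in\mathcal D_z$, $x\in2\mathbb B$, and $u\in\mathcal U$, with $\eta:=\|z-E(x)\|_z$, the following hold.*

*(i) Conjugacy: $\|f_z(z,u)-E(f(x,u)+w)\|_z\le C_0(\eta+\|w\|)+\gamma$ for all $w\in\mathbb B$. In particular, (1) holds.*

*(ii) Shadowing: there is a state $x^+$ with*
$$\|x^+-f(x,u)\|\le\eta+\gamma,\qquad\|f_z(z,u)-E(x^+)\|_z\le\rho\eta+\gamma .$$

*(iii) Decoding: $\|D(z)-x\|_{\mathcal W}\le\eta+\gamma$.*

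*(iv) Scale: $\|E(x)\|\le C_0$ and $\|\cdot\|_z\le C_0\|\cdot\|$.*

*In addition, for all $z\in\mathbb R^{n_z}$ and all $x\in\mathbb R^{n_x}$,*
$$\big|e_0(z)-\|x\|^2\big|\le C_0\|z-E(x)\|_z. \tag{11}$$

*Proof.* Write $\eta=\eta_1+\beta\eta_2$, where
$$\eta_1:=\|\Phi^{\mathsf T}\zeta-\Phi^{\mathsf T}\Phi p(x)\|_{\mathcal K},\qquad\eta_2:=\max_{j\le J}|e_j-q_j(x)|.$$
Let $y:=D(z)$. The definition of $\mathcal D_z$ and Lemma 3 give
$$\|y-x\|_{\mathcal K}\le\eta_1+11\tau. \tag{12}$$

Let $v:=H(y,u)$, so that $y^+=Gy+v$. We give $x$ the same forcing and set $x^+:=Gx+v$. By (6) and (12),
$$\|x^+-f(x,u)\|=\|H(y,u)-H(x,u)\|\le\eta_1+12\tau. \tag{13}$$
The points $x^+$, $y^+$, and $f(x,u)+w$ have norm at most $C$. By Lemma 3, (7), and (12),
$$\|\Phi^{\mathsf T}\Phi p(y^+)-\Phi^{\mathsf T}\Phi p(x^+)\|_{\mathcal K}\le\|G(y-x)\|_{\mathcal K}+C\tau\le\lambda\eta_1+C\tau .$$

For the energy coordinates, expanding the squares gives
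$$q_j(y^+)-q_j(x^+)=\lambda^2\big(q_{j+1}(y)-q_{j+1}(x)\big)+2\langle G(y-x),Q_jv\rangle .$$
For $j<J$, the term $q_{j+1}(y)$ cancels against (10), leaving
$$e_j^+-q_j(x^+)=\lambda^2\big(e_{j+1}-q_{j+1}(x)\big)+2\langle G(y-x),Q_jv\rangle .$$
For $j=J$, we use instead that $q_{J+1}\le C\tau$ on $2\mathbb B$. In both cases, (6), (8), and (12) give $|e_j^+-q_j(x^+)|\le\lambda^2\eta_2+2\eta_1+C\tau$. Adding the two parts of the latent norm,
$$\|f_z(z,u)-E(x^+)\|_z\le(\lambda+2\beta)\eta_1+\lambda^2\beta\eta_2+C\tau\le\tfrac{1+\lambda}2\,\eta+C\tau. \tag{14}$$

On a ball of radius $C$, Lemma 3 and $\|Q_j\|\le C$ give $\|E(x')-E(x'')\|_z\le C\|x'-x''\|+C\tau$. Together with (13) and (14), this yields
$$\|f_z(z,u)-E(f(x,u)+w)\|_z\le C(\eta+\|w\|)+C\tau. \tag{15}$$

None of these constants depends on $\tau$. Let $C_1$ bound the coefficients of $\tau$ in (12)–(15), and set $\tau:=\gamma/C_1$. For a sufficiently large $C_0\ge C_1$, the requirements $\varepsilon\le\tau$ and $\varepsilon\le\delta/2$ hold, and (12)–(15) give (i)–(iii). The bound on $n_z=d+J+1$ follows as well.

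Claim (iv) follows from Lemma 3, from $\sum_jq_j(x)\le C$, and from $\|\Phi a\|\le C$ for $a\in\mathcal K$. Finally, (11) holds once $C_0\ge1/\beta$. ∎

**Remark 1 (Role of Shadowing).** Property (i) makes latent certificates sound, and property (ii) makes them exist. Two states with nearly equal codes can be far apart. Nevertheless, a disturbance that is small in the Euclidean norm keeps their codes close for all time, and a robust controller can absorb that disturbance.

In the next two sections we assume the hypotheses of Theorem 1, except where stated otherwise, and fix its model with
$$\gamma\le\gamma_0:=1/(16C_0^4).$$
The model does not depend on the task. Latent distances are measured in $\|\cdot\|_z$.

## IV. Latent Lyapunov Functions

We first show that a robust control Lyapunov function in the original space has a latent counterpart, and that this counterpart controls the full state.

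**Theorem 2 (Converse Stability Guarantee).** *Let $\mathcal C\ni0$ be $\delta$-robust, with inputs $u(x)$. Let $W:\mathcal C\to\mathbb R$ be $\ell$-Lipschitz, with $W(0)=0$ and*
$$W(x)\ge\|x\|^2,\qquad W(f(x,u(x)))\le(1-\delta)W(x)\qquad(x\in\mathcal C).$$
*Then there are $V\ge0$ and $\pi$ satisfying the hypotheses of Lemma 1 with $L=2\ell C_0$, $\mu=1-1/(2C_0)$, and $c=\ell$. They satisfy $V\circ E\le W$ on $\mathcal C$ and $\|x\|^2\le V(E(x))+8C_0^3\gamma$ for all $x$. Consequently, for $x_0\in\mathcal C$, the latent controller achieves*
$$\|x_t\|^2\le\mu^tW(x_0)+12C_0^3\gamma .$$

*Proof.* Define the $L$-Lipschitz functions
$$U(z):=\min_{x\in\mathcal C}\{W(x)+L\|z-E(x)\|_z\},\qquad V:=\max\{U-b,0\},$$
where $b:=2L\gamma/(1-\mu)\le8C_0^3\gamma\le1$. On $\mathcal C$ we have $V\circ E\le W\le\ell$. Since $L\ge C_0$, (11) gives $U(E(x))\ge\|x\|^2$ for every $x$.

Suppose $V(z)\le\ell$. Let $x$ attain the minimum in $U(z)$, and put $\eta:=\|z-E(x)\|_z$. Then $L\eta\le2\ell$, so $\eta\le1/C_0\le\delta/4$. If $z=E(x')$, then (11) gives $\|x'\|^2\le2$. Hence $\mathcal V_c\subseteq\mathcal D_x$.

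For such $z\in\mathcal D_z$, set $\pi(z):=u(x)$. Since $\eta+\gamma\le\delta$, the state $x^+$ of Theorem 1(ii) lies in $\mathcal C$. Using $\ell+L\rho=L\mu$ and $1-\delta\le\mu$,
$$
\begin{aligned}
U(f_z(z,\pi(z)))&\le W(x^+)+L(\rho\eta+\gamma)\\
&\le(1-\delta)W(x)+\ell(\eta+\gamma)+L(\rho\eta+\gamma)\\
&\le\mu U(z)+2L\gamma .
\end{aligned}
$$
Subtracting $b$ gives $V(f_z(z,\pi(z)))\le\mu V(z)$. Lemma 1 then yields $\|x_t\|^2\le V(E(x_t))+b\le\mu^tW(x_0)+3b/2$. ∎

**Remark 2 (The Zero Set).** The guarantee of [1] is convergence to a neighborhood of $E^{-1}(0)$, a set that is typically large. Here $E^{-1}(0)=\{0\}$, because $\|x\|^2$ is a latent coordinate. The coordinates $q_1,\dots,q_J$ make it predictable. The conclusion is practical stability: $V$ vanishes on a small neighborhood of the origin, which Lemma 1 permits.

## V. Latent Barrier Functions

### A. Existence

For safety, the distance to the encoded robust set serves as a barrier function.

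**Theorem 3 (Converse Safety Guarantee).** *Let $\mathcal C$ be $\delta$-safe for a task $\mathcal S_x$. Then, for a suitable $\pi$,*
$$h(z):=C_0\gamma-\operatorname{dist}(z,E(\mathcal C))$$
*is a barrier function in the sense of Lemma 1, with $L=1$ and $\alpha=1/C_0$. Moreover, $h\circ E\ge0$ on $\mathcal C$, and $\mathcal C\subseteq\mathcal C_x^\gamma\subseteq\mathcal S_x$.*

*Proof.* The condition $h(z)\ge-\gamma/\alpha$ means that the nearest code $E(x)$ with $x\in\mathcal C$ is at distance $\eta\le2C_0\gamma$. For such $z\in\mathcal D_z$, set $\pi(z):=u(x)$. Since $\eta+\gamma\le\delta$, the state $x^+$ of Theorem 1(ii) lies in $\mathcal C$. Therefore
$$h(f_z(z,\pi(z)))\ge C_0\gamma-\rho\eta-\gamma=(1-\alpha)h(z).$$

Now let $x'\in\mathcal C_x^\gamma$, and choose $x\in\mathcal C$ as above for $z=E(x')$. By (11), $\|x'\|^2\le1-\delta+2C_0^2\gamma\le1$, so $x'\in\mathcal D_x$. Applying Theorem 1(iii) to both $x$ and $x'$ gives $\|x-x'\|_{\mathcal W}\le2C_0\gamma+2\gamma\le\delta$. Hence $g(x')\ge0$, and $x'\in\mathcal S_x$. Finally, $h\circ E=C_0\gamma$ on $\mathcal C$. ∎

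### B. Synthesis

Theorem 3 refers to a set $\mathcal C$ that is not known in advance. Gridding the latent space gives a controller that covers all such sets at once. We work with exact real arithmetic. A *step* is an arithmetic operation, an evaluation of $f$ or $g$, or the solution of a symmetric eigenproblem or semidefinite program of size $N^C\operatorname{poly}(n_x)$.

**Theorem 4 (Polynomial Synthesis).** *Let $\mathcal U$ be finite. Suppose we are given $\ell$, $\delta$, $A$, a safety task, and an $(\ell,\varepsilon)$-dictionary with $\varepsilon\le\gamma_0/C_0$. No robust set is assumed to exist. An always-correct randomized algorithm, with $|\mathcal U|\,N^{C}\operatorname{poly}(n_x)$ expected steps, returns a possibly empty set $\mathcal I\subseteq\mathcal S_x$ and a latent controller such that:*

*(a) $\mathcal I$ is forward invariant, even under additive disturbances of norm at most $\gamma_0$;*

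*(b) $\mathcal I$ contains every $\delta$-safe set.*

*Evaluating the controller or testing membership in $\mathcal I$ takes $N^C\operatorname{poly}(n_x)$ steps and no evaluations of $f$.*

*Proof.* If (5) is infeasible, there is no $\delta$-robust set, and we return $\mathcal I=\emptyset$. Otherwise we build the model with $\gamma=\gamma_0$. We redraw $\Phi$ until (9) holds on the points defining $\mathcal K$, which takes at most two draws in expectation. Both $p$ and $D$ are computed by convex programs of the permitted size.

*The grid.* Let $\mathcal G$ consist of the points of the lattice (L) in $\mathbb R^{n_z}$, with $\xi=\tau/C_0$, that lie in $\mathcal D_z$ and have Euclidean norm at most $C_0+1$. The number of lattice points to examine is at most $C^{n_z}\le N^{C}$.

If $\|x\|^2\le2$, the lattice point $z$ nearest to $E(x)$ satisfies $\|z-E(x)\|_z\le\tau\le\gamma$, by Theorem 1(iv). It lies in $\mathcal G$, because $\|z\|\le C_0+1$, $e_0(z)\le3$, and $\|x-\Phi^{\mathsf T}\zeta\|_{\mathcal K}\le4\tau$ by Lemma 3.

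Let $\mathcal Y$ be the largest subset of $\mathcal G$ in which every $z$ has an input $u_z$ such that:

1. $e_0(z)\le1-\delta/2$, $\;g(D(z))\ge\delta/2$, and $e_0(f_z(z,u_z))\le1$;
2. every point of $\mathcal G$ within $3C_0\gamma$ of $f_z(z,u_z)$ belongs to $\mathcal Y$.

Repeatedly deleting the points that have no such input computes $\mathcal Y$ within the stated cost. We return
$$\mathcal I:=\{x\mid\operatorname{dist}(E(x),\mathcal Y)\le\gamma\}.$$
The controller applies $u_z$ for a point $z\in\mathcal Y$ nearest to $E(x)$.

*Safety and (a).* Let $x\in\mathcal I$, with $z$ as above. By (11), $\|x\|^2\le1-\delta/2+C_0\gamma\le1$. By Theorem 1(iii), $g(x)\ge\delta/2-2\gamma\ge0$. So $x\in\mathcal S_x$.

Let $x':=f(x,u_z)+w$ with $\|w\|\le\gamma$. By Theorem 1(i), $E(x')$ is within $(2C_0+1)\gamma$ of $f_z(z,u_z)$. Then (11) gives $\|x'\|^2\le2$, so some point of $\mathcal G$ is within $\gamma$ of $E(x')$. Condition 2 places this point in $\mathcal Y$, and hence $x'\in\mathcal I$.

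*Claim (b).* Let $\mathcal C$ be $\delta$-safe. Put $\eta_0:=C_0^{-2}$ and
$$\mathcal Y':=\{z\in\mathcal G\mid\operatorname{dist}(z,E(\mathcal C))\le\eta_0\}.$$
For $z\in\mathcal Y'$, choose $x\in\mathcal C$ with $E(x)$ nearest to $z$, and set $u_z:=u(x)$. Theorem 1(ii) gives
$$\operatorname{dist}(f_z(z,u_z),E(\mathcal C))\le\rho\eta_0+\gamma\le\eta_0-3C_0\gamma .$$
This is condition 2 for $\mathcal Y'$. Condition 1 follows from (11) and Theorem 1(iii), since $C_0\eta_0\le\delta/4$ and $\eta_0+\gamma\le\delta/2$. Hence $\mathcal Y'\subseteq\mathcal Y$. Every point of $E(\mathcal C)$ is within $\gamma$ of $\mathcal Y'$, so $\mathcal C\subseteq\mathcal I$. ∎

## VI. Examples

### A. Systems with Small Dictionaries

A *$\kappa$-network* with $m$ units is a map
$$f(x,u)=A_0x+Bu+\sum_{i=1}^mb_i\,\sigma_i(T_ix),\qquad T_i\in\mathbb R^{k\times n_x},\quad\sigma_i:\mathbb R^k\to\mathbb R,$$
with $\mathcal U\subseteq\mathbb R^{n_u}$, in which each of the following is at most $\kappa$, where $\kappa\ge1$:

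- the operator norms of $A_0$, $B$, $[b_1\cdots b_m]$, and the matrix $T$ obtained by stacking the $T_i$;
- the number $k$, the norms $\|\nabla\sigma_i(0)\|$, and the Lipschitz constants of the $\nabla\sigma_i$;
- $\|f(0,0)\|$ and $\sup_{u\in\mathcal U}\|u\|_1$.

This includes $\tanh$ recurrent networks with bounded spectral norms, and smooth interactions on graphs of bounded degree. Rescaling a ball of radius $R\ge1$ to the unit ball replaces $\kappa$ by at most $R\kappa$.

**Lemma 4 (Dictionaries).** *Let $\varepsilon\in(0,1]$.*

*(a) A $\kappa$-network has a $(4\kappa^5,0)$-dictionary with $N=(k+1)m+n_u+1$ atoms.*

*(b) Let the vector field of a continuous-time system be a $\kappa$-network with $\|\nabla\sigma_i\|\le\kappa$ everywhere. Its zero-order-hold discretization with period at most one has an $(\ell,\varepsilon)$-dictionary with $O_\kappa((m+n_u)/\varepsilon)$ atoms, where $\ell$ depends only on $\kappa$.*

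*(c) Let $f(x,u)=Ax+Bu+Q(x,x)$, with $Q$ symmetric and bilinear. Suppose that $\|A\|$, $\|B\|$, $\sup_{\mathcal U}\|u\|_1$, and the operator norms of the three $n_x\times n_x^2$ unfoldings of $Q$ are at most $\kappa$. Then $f$ has a $(5\kappa^2,\varepsilon)$-dictionary with $n_u+(2n_x)^{O(\kappa^2/\varepsilon^2)}$ atoms.*

*Proof.* We prove (a) here, and (b) and (c) in the Appendix. The atoms are the rows of $T$, the vectors $b_i$, the columns of $B$, and $f(0,0)$, each divided by $\kappa$. Let $A$ be the Jacobian of $f$ in $x$ at the origin, so that $\|A\|\le\kappa+\kappa^3$. Let $\phi_i$ be $\sigma_i$ minus its first-order Taylor polynomial at $0$. Then
$$F(x,u)=f(0,0)+Bu+\sum_ib_i\phi_i(T_ix).$$
On $2\mathbb B$ we have $\sum_i|\phi_i(T_ix)|\le\frac\kappa2\|Tx\|^2\le2\kappa^3$, so $F(x,u)\in4\kappa^4\mathcal W$. Next,
$$|\phi_i(T_ix)-\phi_i(T_iy)|\le\tfrac\kappa2\big(\|T_ix\|+\|T_iy\|\big)\,\|T_i(x-y)\|,$$
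and $\|T_i(x-y)\|\le\kappa\sqrt k\,\|x-y\|_{\mathcal W}$. Summing the squares over $i$ gives $\|F(x,u)-F(y,u)\|\le2\kappa^4\sqrt k\,\|x-y\|_{\mathcal W}$. ∎

Consider therefore $\kappa$-networks with polynomially many units, input channels, and constraint directions, and fix $\kappa$, $\delta$, and $\gamma\le\gamma_0$. Theorems 1–3 hold with $n_z=O(\log n_x)$. If $|\mathcal U|$ is also polynomial, Theorem 4 takes $\operatorname{poly}(n_x)$ steps.

### B. Bistable Units and Lower Bounds

Fix $1\le s<n_x$, and put $\theta:=1/(2\sqrt s)$ and $\delta:=\theta/8$. Consider the decoupled system $x_i^+=\theta\sigma(x_i/\theta)$, where $\sigma$ is a fixed smooth function equal to $0$ below $1/4$ and to $1$ above $3/4$. This is an $O(\sqrt s)$-network, and the coordinate vectors form a dictionary for it.

Let $\mathcal P$ be the set of vectors with $s$ entries equal to $\theta$ and all others zero. For $a\in\mathcal P$, the system maps $\mathcal C_a:=a+\delta\mathbb B$ to $\{a\}$. Hence $\mathcal C_a$ is $\delta$-safe for the task $\mathcal S_a$ with $g(x)=2\delta-\|x-a\|_\infty$.

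Say that an encoder *certifies these tasks* at error $\gamma>0$ if each $a$ has an $L$-Lipschitz function $h$ and a rate $\alpha\in(0,1]$ with $h\circ E\ge0$ on $\mathcal C_a$ and $\mathcal C_x^\gamma\subseteq\mathcal S_a$.

**Theorem 5 (Lower Bounds).**

*(a) If $E$ certifies these tasks and $\|E(x)\|_z\le R$ on $\mathbb B$, then*
$$n_z\ge\frac{\log\binom{n_x}{s}}{\log(1+2R/\gamma)} .$$

*(b) Let $s=1$ and $E(x)=(Mx,\omega(x))$, where $M$ is a matrix and $\omega$ is any even map. If $E$ certifies these tasks, then $\operatorname{rank}M>n_x/64$.*

*(c) For the coordinate dictionary with $\ell=1/\delta=16\sqrt s$, any deterministic algorithm that accesses $f$ by evaluation and has the guarantees of Theorem 4 needs at least $\binom{n_x}{s}$ evaluations in the worst case.*

*Proof.* (a) For distinct $a,a'\in\mathcal P$ we have $a'\notin\mathcal S_a$. Thus $h(E(a))-h(E(a'))>L\gamma/\alpha$, and the two codes are more than $\gamma$ apart. Comparing volumes of latent balls gives $|\mathcal P|\le(1+2R/\gamma)^{n_z}$.

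(b) Let $\Pi$ be the orthogonal projection onto the row space of $M$, and suppose $\operatorname{tr}\Pi\le n_x/64$. Averaging over the coordinates gives some $a\in\mathcal P$ with $\|\Pi a\|\le1/16=\delta$. Then $x:=a-\Pi a$ lies in $\mathcal C_a$ and satisfies $E(-x)=E(x)$. But $-x\notin\mathcal S_a$, a contradiction.

(c) Let $\chi$ equal $1$ on $[0,\theta/4]$, vanish on $[\theta/2,\infty)$, and be linear in between. Take $A=0$, $g\equiv1$, and
$$f(x):=\sum_{a\in\mathcal P}\chi(\|x-a\|_\infty)\,a .$$
The terms are nonzero on disjoint open cubes. Every $\mathcal C_a$ is $\delta$-safe, so the output contains $\mathcal P$. Suppose the algorithm makes no evaluation in the cube around some $a$. It then returns the same set when that term is multiplied by $4$. Both systems satisfy (2) with $\ell=16\sqrt s$ and $\varepsilon=0$. The second maps $a$ outside $\mathbb B$, so the output is not invariant. ∎

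In Theorem 1, the ratio $R/\gamma$ is independent of $n_x$. Part (a) therefore shows that the order $\log N$ is optimal among such encoders. Part (b) shows that linear features do not suffice, even together with all quadratic forms. Part (c) shows that the exponent in Theorem 4 must grow at least linearly in $\ell/\delta$ for deterministic algorithms of this kind.

## VII. Conclusion and Future Work

For systems with a small dictionary, on a Euclidean ball and at a fixed margin, latent design in the sense of [1] is complete in logarithmic dimension. One model serves all the stabilization and safety tasks considered here. Its conjugacy error is bounded by construction on its whole domain, and it permits infinite-horizon safety synthesis in polynomially many steps.

Several questions remain. The polynomial dependence on $\ell/\delta$ is far from optimized, and the synthesized controller tolerates a polynomially smaller disturbance than the one assumed. Our construction needs the dictionary, so it would be useful to know when training with the losses of [1], [2] finds a comparable model. Networks in which every agent carries order-one energy have a radius that grows with $n_x$, and our bounds give no reduction in that regime.

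## Appendix: Dictionaries for Sampled and Quadratic Systems

*Proof of Lemma 4(b).* The vector field is globally Lipschitz, with a constant depending only on $\kappa$. Up to time one, trajectories from $2\mathbb B$ therefore stay in a ball whose radius depends only on $\kappa$. On that ball, the proof of part (a) writes the field as $Ax+F(x,u)$, where (2) holds with $\varepsilon=0$ and some $\ell'(\kappa)\ge\|A\|$.

For a period $t_1\le1$, the sampled map is
$$e^{At_1}x+\int_0^{t_1}e^{A(t_1-t)}F(x_t,u)\,dt .$$
The integral lies in $\ell'\operatorname{conv}\{\pm e^{At}a_i\mid t\in[0,1],\ i\le N\}$. For two trajectories with the same input, the difference of the integrals is $r_{t_1}$, where $r_t:=x_t-y_t-e^{At}(x-y)$. This function satisfies $r_0=0$ and
$$\|\dot r_t\|\le2\ell'\|r_t\|+\ell'\|e^{At}(x-y)\|_{\mathcal W}.$$
By Grönwall's inequality, $\|r_{t_1}\|\le e^{2\ell'}\max_{t,i}|\langle e^{A^{\mathsf T}t}a_i,x-y\rangle|$. The curves $e^{At}a_i$ and $e^{A^{\mathsf T}t}a_i$ have norm and speed bounded in terms of $\kappa$. Sampling each at $O_\kappa(1/\varepsilon)$ times and rescaling into $\mathbb B$ gives the dictionary. ∎

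*Proof of Lemma 4(c).* Let $\mathcal X\subseteq\kappa\mathbb B$ consist of the vectors $Q(x,y)$ and $Q(x,\cdot)^{\mathsf T}y$ with $x,y\in\mathbb B$. For $x,y\in2\mathbb B$ we have $Q(x,x)\in4\mathcal X$ and
$$\|Q(x,x)-Q(y,y)\|=\|Q(x+y,x-y)\|\le4\max_{a\in\mathcal X}\langle a,x-y\rangle .$$
Hence an $(\varepsilon/16)$-net of $\mathcal X$ and the columns of $B$, all divided by $\kappa$, form a $(5\kappa^2,\varepsilon)$-dictionary.

It remains to bound the size of the net. For a standard Gaussian vector $\nu$ and $n_x\times n_x$ matrices $M_i$, [16, Thm. 4.1.1] states that
$$\mathbb E\Big\|\sum_i\nu_iM_i\Big\|\le\sqrt{2v\log2n_x},\qquad v:=\max\Big\{\Big\|\sum_iM_iM_i^{\mathsf T}\Big\|,\Big\|\sum_iM_i^{\mathsf T}M_i\Big\|\Big\}.$$
For the slices of $Q$ along any index, $v$ is the squared norm of an unfolding, so $v\le\kappa^2$. Therefore $w(\mathcal X):=\mathbb E\max_{a\in\mathcal X}\langle a,\nu\rangle\le2\kappa\sqrt{2\log2n_x}$. By Sudakov's inequality [17, Sec. 7.4], $\mathcal X$ has a $t$-net of size $\exp(O(w(\mathcal X)^2/t^2))$. Taking $t=\varepsilon/16$ completes the proof. ∎
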